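# A Fourth-Root Law for Low-Curvature Binary Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can be trained to have much smaller normalized curvature, the ratio of Hessian norm to gradient norm, with almost no loss of accuracy. It has been unclear how far curvature can be reduced, and whether the flattest accurate models are robust.

We study these questions for binary classification, with no restriction on the architecture. If the classes lie at distance $\Delta$ in $\mathbb R^d$, the least global curvature bound that permits error $\delta$ on every such task is
$$\Theta\Big(\tfrac1\Delta\big(\tfrac{\log(1/\delta)}{d}\big)^{1/4}\Big),\qquad Ce^{-cd}\le\delta\le\tfrac14,$$
where $c,C$ are universal constants. The same law holds for the curvature of the decision boundary.

The threshold also appears on individual tasks. Take Gaussian inputs and a fixed labelling rule that depends on finitely many directions. Let $d\to\infty$ while the curvature bound $\kappa$ and the attack radius $r$ tend to zero. The best robust error tends to the Bayes error if $\kappa\gg\max(d^{-1/4},r)$, and to the best linear error if $\kappa\ll\max(d^{-1/4},r)$. On these tasks, a model that beats linear classifiers by a fixed amount places, on average, only an $O(\kappa)$ fraction of its gradient norm on the relevant directions.

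## 1 Introduction

A common strategy for making a neural network robust is to make it as close to linear as the task allows [1, 3, 4]. Penalties on curvature improve adversarial accuracy and stabilize gradient explanations, often at little cost in clean accuracy. However, a model with no curvature is linear, so accuracy must eventually suffer. This raises a basic question: how much curvature does a non-linear task require?

Srinivas, Matoba, Lakkaraju and Fleuret [1] made it possible to pose this question without reference to the scale of the model's output. They measure non-linearity by the *normalized curvature* $\|\nabla^2f\|/\|\nabla f\|$, and seek models for which it is small everywhere. On CIFAR-100 they reduce its average from about 271 to about 25, while accuracy moves from 77.4% to 77.3%. They do not determine how much of the remaining curvature is necessary.

In the plane, a boundary that winds between two classes at distance $\Delta$ may need curvature of order $1/\Delta$. One might expect the same in any dimension. We show that high dimension saves a factor $d^{1/4}$ on every such task, and in general no more. The saving has a price: it is achieved by a boundary that passes close to almost all of the data, and we prove that this cannot be avoided in general.

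We make the following contributions, all for binary classification.

1. In §3.2 we show that the minimax error of models with curvature $\kappa\le 1/(10\Delta)$ on $\Delta$-separated tasks is governed by $\theta=\kappa\Delta d^{1/4}$. It is $\frac12-O(\theta)$ for small $\theta$ and $\exp(-\Theta(\theta^4))$ for large $\theta$.
2. In §3.3 we give a data-free random perturbation that lowers the curvature of any model with bounded gradient and Hessian. It barely changes the output at a typical bounded input when $\kappa\gg d^{-1/4}$.
3. In §3.4 we show that curvature $o(d^{-1/4})$ gives no asymptotic advantage over linear classifiers on any fixed Gaussian multi-index task. This holds even if curvature is only bounded in mean square over the data.
4. In §4 we bound from both sides the margin that curvature provides. For Gaussian multi-index tasks we derive the joint threshold for curvature and attack radius, and show that accurate low-curvature models nearly ignore the relevant features in their gradients.

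## 2 Related Work

**Curvature and Robustness:** Fawzi et al. [2] measure the curvature of a decision boundary by inscribed balls, and relate random to adversarial robustness when it is small. Later work penalizes curvature during training [1, 3, 4], certifies robustness from Hessian bounds [5], and measures the boundaries of trained networks [6]. Narayanan and Niyogi [7] bound the sample complexity of learning smooth boundaries. These works assume, encourage or measure low curvature. We ask when an accurate low-curvature classifier exists. We know of no earlier result that determines how the answer depends on dimension.

**Trade-offs with Robustness:** Robustness can conflict with accuracy [8] and with simplicity [9], and Lipschitz interpolation of noisy labels requires many parameters [10]. Our trade-offs hold for models of any size and with unlimited data.

**Changing Gradients without Changing Predictions:** Tanay and Griffin [11] observe that tilting a boundary along directions of low variance can preserve accuracy and destroy the margin. Anders et al. [12] alter gradients normal to a low-dimensional data manifold, and Srinivas and Fleuret [13] alter them by adding a small, fast oscillation. Our construction starts from this idea. It must also bound the Hessian and exclude critical points everywhere, for data that need have no direction of low variance.

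**Low Curvature in High Dimension:** Gromov [14] uses Clifford tori, in the tradition of Nash's corrugations [15], to build immersions of surprisingly small curvature. Our basic wave is a linear function on such a torus. Immersions may intersect themselves, whereas we need a level set with a wide tubular neighbourhood that separates two given measures.

## 3 The Accuracy of Low-Curvature Classifiers

A *task* is a distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$. It is *$\Delta$-separated* if there are sets $S_+,S_-$ at distance at least $\Delta$ with $x\in S_y$ almost surely. A model $f:\mathbb R^d\to\mathbb R$ has robust error
$$\operatorname{err}_r(f)=\mathbb P\big(yf(x')\le0\text{ for some }x'\text{ with }\|x'-x\|\le r\big),$$
and $\operatorname{err}=\operatorname{err}_0$. Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive universal constants whose values may change.

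### 3.1 Measuring the Curvature of Models and of Boundaries

Let $\mathcal C_f(x)=\|\nabla^2f(x)\|/\|\nabla f(x)\|$, with $0/0=0$. In [1] a small $\varepsilon>0$ is added to the denominator. We take $\varepsilon=0$, since otherwise a model with bounded Hessian can be made arbitrarily flat by rescaling its output. Our upper bounds then hold for every $\varepsilon$. We use two classes.

- $\mathcal N_\kappa$ consists of the non-constant $C^2$ functions with $\mathcal C_f\le\kappa$ on all of $\mathbb R^d$.
- $\mathcal B_\kappa$ consists of the continuous functions whose boundary $\Sigma_f=\{f=0\}$ has curvature at most $\kappa$ in the inscribed-ball sense of [2]. That is, each $p\in\Sigma_f$ has a unit vector $n_p$ such that, for both signs and all $x$,
$$\pm\langle n_p,x-p\rangle>\tfrac\kappa2\|x-p\|^2\quad\Longrightarrow\quad\pm f(x)>0.\tag{1}$$

Condition (1) places an open ball of radius $1/\kappa$ on each side of $p$. Lemma 3 shows that $\mathcal N_\kappa\subset\mathcal B_\kappa$. Our main theorem has its upper bound in the smaller class and its lower bound in the larger one.

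### 3.2 The Fourth-Root Law

We first illustrate the mechanism with a single wave.

**Lemma 1.** *Let $u(z)=\frac1m\sum_{i=1}^m\cos(\sqrt m\,z_i+\omega_i)$, with independent uniform phases $\omega_i$. Then $\|\nabla^2u\|\le1$ everywhere. For fixed $z$ and $\eta>0$, each of the events $|u(z)|>\eta$ and $\big|2\|\nabla u(z)\|^2-1\big|>\eta$ has probability at most $2e^{-m\eta^2/2}$.*

*Proof.* Write $\phi_i=\sqrt m z_i+\omega_i$. The Hessian is $\operatorname{diag}(-\cos\phi_i)$, and $2\|\nabla u\|^2-1=-\frac1m\sum_i\cos2\phi_i$. Apply Hoeffding's inequality. ∎

For $m\asymp d$, the wave typically has a gradient of constant size and a value of size $d^{-1/2}$. A function with unit Hessian can take values of size $\pm\Delta^2$ on two classes at distance $\Delta$. When the two are added, the wave supplies the gradient, and the other term decides the sign once $\Delta^2\gg d^{-1/2}$.

This does not yet give a global bound, because $u$ has critical points, where its normalized curvature is infinite. Appendix A removes them by handing over to progressively longer waves. The result is optimal.

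**Theorem 1.** *Let $d\ge2$, let $\kappa,\Delta>0$ satisfy $\kappa\Delta\le1/10$, and put $\theta=\kappa\Delta d^{1/4}$.*

*(a) For every $\Delta$-separated task there is a smooth $f\in\mathcal N_\kappa$ with*
$$\operatorname{err}_r(f)\le Ce^{-c\theta^4},\qquad r=c\kappa\Delta^2 .$$

*(b) There is a $\Delta$-separated task on which every $f\in\mathcal B_\kappa$ satisfies*
$$\operatorname{err}(f)\ge\max\Big\{\tfrac12-7\theta,\ \tfrac1{12}e^{-48\theta^4}\Big\}\qquad\text{and}\qquad\operatorname{err}_{2\kappa\Delta^2}(f)\ge\tfrac13 .$$

Solving for $\kappa$ gives the formula in the abstract, for both notions of curvature. Part (a) assumes nothing about the density, diameter or topology of the classes. In geometric terms, for large $d$, any two probability measures with supports at distance one can be separated up to 1% error by a hypersurface along which balls of radius $cd^{1/4}$ roll freely on both sides. The order $d^{1/4}$ cannot be improved.

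### 3.3 A Data-Free Perturbation that Removes Curvature

On bounded inputs we can preserve the values of a given model as well as its predictions.

**Theorem 2.** *Let $d\ge3$ and $\kappa,R,L,H>0$. There is a random smooth function $W$ with bounded gradient, whose law depends only on these parameters, with the following properties.*

*(a) For every outcome, $g+W\in\mathcal N_\kappa$ for every $C^2$ function $g$ with $\|\nabla g\|\le L$ and $\|\nabla^2g\|\le H$ on $\mathbb R^d$.*

*(b) For each $\|x\|\le R$ and $\delta\in(0,1)$, with probability at least $1-\delta-C\log(2+\kappa R)e^{-cd}$,*
$$|W(x)|\le C\,\frac{H+\kappa L}{\kappa^2}\sqrt{\frac{\log(2/\delta)}d}.$$

One-hidden-layer softplus networks are dense in $C^2$ on compact sets [16]. So on any compact domain, $g+W$ can be approximated by such a network with curvature at most $2\kappa$ there.

The experiments in [1] measure the curvature of the loss. The logistic loss $\ell=\log(1+e^{-y\lambda f})$, with $\lambda>0$, satisfies $\mathcal C_\ell\le\mathcal C_f+\lambda\|\nabla f\|$. Theorem 2 therefore bounds it too, for small $\lambda$. Conversely, $y(\log2-\ell)$ has the sign of $f$, so our lower bounds on error also apply when the curvature constraint is placed on $\ell$.

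### 3.4 The Same Threshold on Individual Tasks

A *Gaussian $k$-index task* has $x=(t,z)\sim N(0,I_k)\otimes N(0,I_{d-k})$, with $(t,y)$ independent of $z$. The dependence of $y$ on $t$ is arbitrary and may be noisy. Let $\operatorname{err}_{\rm lin}$ be the infimum of the error over affine functions, including constants, and let $\operatorname{err}_{\rm Bayes}$ be the Bayes error. Neither depends on $d$.

**Theorem 3.** *On a Gaussian $k$-index task, every $C^2$ function $f$ with $\mathbb E\,\mathcal C_f(x)^2\le\kappa^2$ satisfies*
$$\operatorname{err}(f)\ge\operatorname{err}_{\rm lin}-3\sqrt k\,\big(\kappa+\kappa^2\sqrt d\big).$$

Thus the exponent does not improve when the global constraint is relaxed to a mean-square constraint on the data. The proof is in Appendix C.

## 4 What Does Low Curvature Buy?

We now turn to the two benefits sought from low curvature: robustness and reliable gradients. Proofs are in Appendix D.

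### 4.1 Low Curvature Guarantees Some Margin

**Proposition 1.** *Let $f\in\mathcal B_\kappa$, and let $x$ be any random vector plus independent $N(0,\sigma^2I_d)$ noise. For all $h>0$,*
$$\mathbb P\big(\operatorname{dist}(x,\Sigma_f)\le h\big)\le8h\big(1/\sigma+\kappa\sqrt d\big).$$
*Conversely, for $d\ge C$, every $\kappa>0$ and every input distribution, some $f\in\mathcal N_\kappa$ has $\operatorname{dist}(x,\Sigma_f)\le C/(\kappa\sqrt d)$ with probability at least $0.99$.*

So when $\sigma\kappa\sqrt d\ge1$, curvature alone guarantees a typical margin of order $1/(\kappa\sqrt d)$, and no more.

### 4.2 Low Curvature Also Limits the Margin

The following observation is a form of Federer's tangent-plane estimate [17].

**Proposition 2.** *Let $f\in\mathcal B_\kappa$ and let $D$ be convex with diameter at most $M>0$. There is an affine function, possibly constant, with the same sign as $f$ at every $x\in D$ such that $\operatorname{dist}(x,\Sigma_f)\ge\kappa M^2/2$.*

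Predictions that are non-linear at scale $\Delta$ therefore involve margins of order at most $\kappa\Delta^2$. This ceiling meets the floor $1/(\kappa\sqrt d)$ at $\kappa\Delta=d^{-1/4}$, which explains the exponent. Combining our bounds gives the joint threshold.

**Corollary 1.** *Fix the law of $(t,y)$ in a Gaussian $k$-index task. Let $d\to\infty$, $0<\kappa_d\to0$ and $0\le r_d\to0$. Then*
$$\inf_{f\in\mathcal N_{\kappa_d}}\operatorname{err}_{r_d}(f)\ \longrightarrow\ \begin{cases}\operatorname{err}_{\rm Bayes}&\text{if }\kappa_d/\max(d^{-1/4},r_d)\to\infty,\\ \operatorname{err}_{\rm lin}&\text{if }\kappa_d/\max(d^{-1/4},r_d)\to0.\end{cases}$$

In this regime, lowering curvature *reduces* the radius at which a non-linear task can be solved robustly. This is consistent with the robustness bound of [1, §4.2], which compares models at equal gradient norm. An accurate model has to enlarge its gradient, relative to its output, as its normalized curvature falls.

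### 4.3 Very Stable Gradients Miss the Relevant Features

Low curvature stabilizes gradient explanations [1, 18]. It also constrains what they can show.

**Proposition 3.** *On a Gaussian $k$-index task, suppose $f\in\mathcal N_\kappa$ has $\operatorname{err}(f)\le\operatorname{err}_{\rm lin}-\alpha$ with $\alpha>0$. Then*
$$\mathbb E\,\frac{\|\nabla_tf(x)\|}{\|\nabla f(x)\|}\le\frac{14k\kappa}{\alpha^2}.$$

For small $\kappa$, almost all of the gradient lies in coordinates that are independent of the label.

## 5 Discussion

We determined, up to universal constants, how much curvature is needed to classify separated data. In high dimension very little is needed, so a small normalized curvature does not show that a classifier behaves linearly on its data. On the hard tasks above, the flattest accurate models have small margins. This gives a reason to control the gradient together with the curvature, the combination that worked best among the methods proposed in [1].

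Our results have several limitations. They concern two classes and $\ell_2$ attacks. They describe which models exist, and do not say which ones training finds or how large a softplus network must be to realize them. The constants in the construction are large, so the bounds make no numerical prediction for image benchmarks. Finally, Theorem 3 uses the second moment of the curvature, and we do not know whether the first moment suffices.

## A Proofs of Theorem 1(a) and Theorem 2

We build a cascade of waves in A.1, bound its derivatives in A.2, and deduce the theorems in A.3.

### A.1 A cascade of waves

Let $d\ge3$, and let $m$ be the largest odd integer with $2m+1\le d$, so that $m\ge d/6$. Among the coordinates of $x$, choose one coordinate $s$ and two blocks $z^0,z^1\in\mathbb R^m$, all disjoint.

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is non-increasing on $[0,\infty)$. Since $1-\chi$ is non-negative with bounded second derivative,
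$$|\chi'|\le C\sqrt{1-\chi}.\tag{2}$$

Let $\rho_j=B^j$, where the constant $B\ge4$ is chosen below. For $0\le j\le J$ and independent uniform phases $\omega_{j,i}$, put
$$u_j=\frac{\rho_j}m\sum_{i=1}^m\cos\phi_{j,i},\qquad \phi_{j,i}=\frac{\sqrt m\,z_i^{\,j\bmod2}}{\rho_j}+\omega_{j,i},\qquad q_j=\|\nabla u_j\|^2=\frac1m\sum_{i=1}^m\sin^2\phi_{j,i}.$$
Consecutive waves use different blocks. We end the cascade in one of two ways.

- *Periodic top:* $J$ is the least positive integer with $\rho_J\ge m$.
- *Linear top:* $J\ge1$ is arbitrary, and we replace $u_J$ by $z_1^{J\bmod 2}/\sqrt2$ and $q_J$ by $1/2$.

In both cases $|u_j|\le\rho_j$ for $j<J$. For all $j\le J$, differentiation gives
$$\|\nabla u_j\|\le1,\quad\|\nabla^2u_j\|\le\rho_j^{-1},\quad\|\nabla q_j\|\le\rho_j^{-1},\quad\|\nabla^2q_j\|\le2\rho_j^{-2}.\tag{3}$$

For $0\le j<J$, the term that replaces wave $j+1$ by wave $j$ is
$$D_j=\alpha_j\beta_j\,(u_j-u_{j+1}),\qquad\alpha_j=\chi(u_{j+1}/\rho_j),\qquad\beta_j=\chi(8q_j-4).$$
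We allow a replacement only where all replacements above it are complete. Set $u_{J+1}=0$ and, for $0\le j\le J$,
$$b_j=1-\chi(2u_{j+1}/\rho_j)\,\chi(16q_j-8).$$
Then
$$b_j<1\quad\Longrightarrow\quad\|\nabla u_j\|>\tfrac12,\ \text{ and }\ \alpha_j=\beta_j=1\text{ if }j<J.\tag{4}$$
Define $h_J=0$ and, for $j=J-1,\dots,-1$,
$$h_j=2(b_{j+1}+h_{j+1}),\qquad\lambda_j=\chi(h_j).$$
Finally, for a smooth *signal* $g$ with $|g|,\|\nabla g\|,\|\nabla^2g\|\le c_0$, let
$$F=u_J+\sum_{j=0}^{J-1}\lambda_jD_j+\lambda_{-1}g .$$

### A.2 Derivatives of the cascade

**Lemma 2.** *There are universal constants $B\ge4$, $c_0\in(0,1]$, $c_1>0$ and $C_0,C_1\ge1$ such that:*

1. *With the periodic top, $e^sF\in\mathcal N_{C_0}$ for all phases.*
2. *With the linear top, $c_1\le\|\nabla F\|\le C_1$ and $\|\nabla^2F\|\le C_1$ everywhere, for all phases.*
3. *Fix $x$, with $\|x\|\le\rho_{J-1}/4$ if the top is linear. With probability at least $1-6Je^{-cd}$, we have $F=u_0+g$ and $\|\nabla u_0\|>1/2$ at all points within distance $1/32$ of $x$.*

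*Proof.* In Steps 1–3 the constants $C$ do not depend on $B$ or $c_0$.

*Step 1: upper bounds.* By (3), the gradients of $\alpha_j,\beta_j,b_j$ have norm at most $C/\rho_j$, and their Hessians have norm at most $C/\rho_j^2$. On the support of $\alpha_j$ we have $|u_j-u_{j+1}|\le3\rho_j$. Hence
$$|D_j|\le3\rho_j,\qquad\|\nabla D_j\|\le C,\qquad\|\nabla^2D_j\|\le C/\rho_j.$$
Since $h_j=\sum_{i>j}2^{i-j}b_i$ and $B\ge4$, summing geometric series gives
$$\|\nabla\lambda_j\|\le C/\rho_{j+1},\qquad\|\nabla^2\lambda_j\|\le C/\rho_{j+1}^2.$$
Therefore $\|\nabla^2F\|\le C+C\sum_{j\ge0}\rho_j^{-1}\le C$. Also $|\partial_sF|\le1$, because only $g$ depends on $s$.

*Step 2: only one replacement is in progress.* Fix a point $x$, and let $\ell\in\{-1,\dots,J\}$ be the least index with $h_\ell(x)<2$. The recursion for $h$ shows that $b_j+h_j<1$ near $x$ for every $j>\ell$. By (4), $\lambda_jD_j=u_j-u_{j+1}$ near $x$ for $\ell<j<J$. For $j<\ell$ we have $h_j(x)\ge2$, so $\lambda_j$ vanishes at $x$ together with all its derivatives. The sum telescopes, and to second order at $x$,
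$$F=\begin{cases}u_0+\lambda_{-1}g&\ell=-1,\\u_{\ell+1}+\lambda_\ell D_\ell&0\le\ell<J,\\u_J&\ell=J.\end{cases}\tag{5}$$
In particular $\|\nabla F\|\le C$.

*Step 3: no cancellation when $\ell<J$.* Let $\nabla'$ denote the gradient in the coordinates other than $s$. If $\ell=-1$, then (4) gives $\|\nabla'F\|\ge\frac12-Cc_0\ge\frac14$, once $c_0$ is small enough.

Suppose $0\le\ell<J$, and drop the index $\ell$ from $\lambda,\alpha,\beta$. At $x$,
$$\nabla F=A\,\nabla u_{\ell+1}+V+D_\ell\nabla\lambda,$$
where
$$A=1-\lambda\alpha\beta+\lambda\beta\,\chi'\Big(\frac{u_{\ell+1}}{\rho_\ell}\Big)\frac{u_\ell-u_{\ell+1}}{\rho_\ell},\qquad V=\lambda\alpha\beta\,\nabla u_\ell+\lambda\alpha\,(u_\ell-u_{\ell+1})\nabla\beta .$$
The vectors $\nabla u_{\ell+1}$ and $V$ lie in different blocks, so they are orthogonal. Moreover $\|\nabla u_{\ell+1}\|>1/2$ by (4), and $\|D_\ell\nabla\lambda\|\le C/B$.

The last term of $A$ is non-negative. Indeed, if the factor $\chi'$ is non-zero, then $|u_{\ell+1}|>\rho_\ell\ge|u_\ell|$. In that case both this factor and $u_\ell-u_{\ell+1}$ have the sign opposite to $u_{\ell+1}$.

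Let $\epsilon_0\in(0,1/2)$. If $\lambda\alpha\beta\le1-\epsilon_0$, then $\|A\nabla u_{\ell+1}\|\ge\epsilon_0/2$. Otherwise $\alpha>0$ and $\beta>1-\epsilon_0$. These imply $|u_\ell-u_{\ell+1}|\le3\rho_\ell$, $q_\ell>1/4$ and, by (2), $\|\nabla\beta\|\le C\sqrt{\epsilon_0}/\rho_\ell$. Thus
$$\|V\|\ge\tfrac12(1-\epsilon_0)-C\sqrt{\epsilon_0}.$$
Fix $\epsilon_0$ so that this is at least $1/4$. Then fix $B$ so that $\|D_\ell\nabla\lambda\|\le\epsilon_0/4$. We conclude that
$$\|\nabla'F(x)\|\ge c_1:=\epsilon_0/4\qquad\text{whenever }\ell<J.\tag{6}$$
With the linear top, $b_J=0$, so $h_{J-1}=0$ and $\ell<J$ always. This proves part 2.

*Step 4: the periodic top.* For $f=e^sF$,
$$e^{-s}\nabla f=(F+\partial_sF,\ \nabla'F),\qquad e^{-s}\|\nabla^2f\|\le|F|+2\|\nabla F\|+\|\nabla^2F\|.\tag{7}$$
If $\ell<J$, then (6) gives $e^{-s}\|\nabla f\|\ge\max(|F|-1,c_1)\ge c(1+|F|)$. Since $e^{-s}\|\nabla^2f\|\le|F|+C$, we get $\mathcal C_f(x)\le C$.

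If $\ell=J$, we use the fact that $m$ is odd. Each $\cos\phi_{J,i}$ is within $\sin^2\phi_{J,i}$ of $+1$ or $-1$, and a sum of $m$ signs has absolute value at least one. Hence $m|u_J|/\rho_J+mq_J\ge1$, and so
$$|u_J|+\|\nabla u_J\|\ge\frac1m\ge\frac1{\rho_J}\ge\|\nabla^2u_J\|.$$
By (5) and (7), $\nabla f(x)\ne0$ and $\mathcal C_f(x)\le3\sqrt2$. This proves part 1.

*Step 5: typical points.* By Lemma 1 and a union bound, with probability at least $1-6Je^{-cd}$,
$$|u_{j+1}(x)|\le\rho_j/4\quad\text{and}\quad|q_j(x)-\tfrac12|\le\tfrac1{32}\qquad\text{for all }0\le j\le J.$$
For a linear top, the conditions on $u_J$ and $q_J$ hold surely. By (3), within distance $1/32$ of $x$ we then have $|u_{j+1}|\le\rho_j/2$ and $|q_j-\frac12|\le\frac1{16}$. All $b_j$ and $h_j$ vanish there, and part 3 follows from (4) and (5). ∎

### A.3 Putting it together

*Proof of Theorem 1(a).* For $d=2$ the claim is trivial once $C$ is large, so let $d\ge3$. Multiply all inputs by $\kappa/C_0$. The separation becomes $\Delta'=\kappa\Delta/C_0\le1$, and we need a model in $\mathcal N_{C_0}$.

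We use Lasry–Lions regularization [19]. If $g_0$ is bounded and $L$-Lipschitz and $\lambda>0$, then
$$g_1(x)=\sup_z\inf_w\Big[g_0(w)+\frac{\|w-z\|^2}{4\lambda}-\frac{\|z-x\|^2}{2\lambda}\Big]$$
is $L$-Lipschitz, has a $(1/\lambda)$-Lipschitz gradient, and satisfies $|g_1-g_0|\le\lambda L^2$. Apply this to $g_0=\max\{-2,\,2-4\operatorname{dist}(\cdot,S_+)/\Delta'\}$ with $\lambda=\Delta'^2/32$, and mollify slightly. We obtain a smooth $\bar g$ with
$$y\bar g\ge1\text{ on }S_y,\qquad|\bar g|\le3,\qquad\|\nabla\bar g\|\le4/\Delta',\qquad\|\nabla^2\bar g\|\le32/\Delta'^2.$$
Then $g=a\bar g$ is a valid signal for $a=c_0\Delta'^2/32$. Use the periodic top and let $f=e^sF\in\mathcal N_{C_0}$.

Fix $x\in S_y$. Suppose the event in Lemma 2(3) holds and $|u_0(x)|\le a/4$. Since $u_0+g$ is $2$-Lipschitz, $yF\ge a/4$ within distance $a/4$ of $x$. The probability that these conditions fail is at most
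$$6Je^{-cd}+2e^{-ma^2/32}\le Ce^{-c\theta^4},$$
because $J\le C\log d$, $\theta^4\le d$ and $ma^2\ge c\theta^4$. By Fubini's theorem, some choice of phases has robust error at most this bound. In the original units the radius is $aC_0/(4\kappa)=c\kappa\Delta^2$. ∎

*Proof of Theorem 2.* Set $A=4(L+H/\kappa)/c_1$ and $\tau=4C_1/(c_1\kappa)$. Take the cascade with zero signal and linear top, where $J\ge1$ is least with $\rho_{J-1}\ge4R/\tau$. Then $J\le C\log(2+\kappa R)$.

Let $W(x)=A\tau F(x/\tau)$. By Lemma 2(2), its gradient is bounded, and
$$\|\nabla(g+W)\|\ge c_1A-L\ge\tfrac12c_1A,\qquad\|\nabla^2(g+W)\|\le H+C_1A/\tau\le\tfrac12c_1A\kappa.$$
This proves (a). By Lemmas 1 and 2(3), $|W(x)|\le A\tau\sqrt{2\log(2/\delta)/m}$ except with probability $\delta+6Je^{-cd}$. This proves (b). ∎

## B Proof of Theorem 1(b)

We push the data a short distance along the normal field of the boundary. This changes many predictions, but hardly changes a Gaussian distribution.

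### B.1 The normal field

The link between rolling balls and Lipschitz normals is classical [20]. We prove the forms we need.

**Lemma 3.** *(a) If $f\in\mathcal N_\kappa$, then $\nabla f$ never vanishes, $n=\nabla f/\|\nabla f\|$ is $\kappa$-Lipschitz, and $f\in\mathcal B_\kappa$.*

*(b) If $f\in\mathcal B_\kappa$, there is a $\kappa$-Lipschitz field $v:\mathbb R^d\to\mathbb R^d$ with $\|v\|\le1$ and $v(p)=n_p$ on $\Sigma_f$.*

*Proof.* (a) By Grönwall's inequality along lines, a gradient that vanishes at one point vanishes everywhere. The identity $\nabla n=(I-nn^\top)\nabla^2f/\|\nabla f\|$ gives the Lipschitz bound.

Let $f(p)=0$ and $0<R<1/\kappa$. Let $q$ minimize $f$ on the closed ball of radius $R$ about $p+Rn(p)$. As there are no critical points, $q$ lies on the sphere and $n(q)$ points to the centre. Thus $q+Rn(q)=p+Rn(p)$, which forces $q=p$ since $R\kappa<1$. So $f>0$ on the open ball. Let $R\uparrow1/\kappa$, and repeat for $-f$.

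(b) For $p,q\in\Sigma_f$, the positive ball at either point is disjoint from the negative ball at the other. Hence $\|\kappa(p-q)\pm(n_p+n_q)\|\ge2$. The parallelogram law gives
$$\kappa^2\|p-q\|^2\ge4-\|n_p+n_q\|^2=\|n_p-n_q\|^2.$$
Extend $p\mapsto n_p$ by Kirszbraun's theorem and project onto the unit ball. ∎

Let $e$ be the first coordinate vector. Call $x$ *$L$-thin* if $f(x)\ne0$ and $f$ has a zero on each of the segments $[x-Le,x]$ and $[x,x+Le]$.

**Lemma 4.** *Let $f\in\mathcal B_\kappa$, let $P$ be an orthogonal projection, and let $T(x)=x+rPv(x)$ with $0<\kappa r\le1/2$.*

*(a) If $f(x)>0$, then $f(T(x))>0$.*

*(b) Suppose $P=I-ee^\top$, $\kappa L\le1/10$ and $r=4\kappa L^2$. If $x$ is $L$-thin and $f(x)<0$, then $f(T(x))>0$.*

*Proof.* (a) Let $w=Pv(x)$. If the claim fails, then $w\ne0$ and $f$ vanishes at some $p=x+r'w$ with $0<r'\le r$. We have $\langle n_p,w\rangle\ge(1-\kappa r')\|w\|^2\ge\|w\|^2/2$. Therefore $-\langle n_p,x-p\rangle>\frac\kappa2\|x-p\|^2$, and (1) gives $f(x)<0$, a contradiction.

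(b) Let $p$ and $q$ be the nearest zeros from $x$ in the directions $-e$ and $e$. Since $f<0$ between them, (1) implies $\langle n_p,e\rangle\le0\le\langle n_q,e\rangle$. The Lipschitz bound then gives
$$|\langle v(x),e\rangle|\le\kappa L,\qquad\langle n_q,e\rangle\le2\kappa L,\qquad\|Pv(x)-n_q\|\le2\kappa L\le\tfrac15.$$
Hence $\langle n_q,T(x)-q\rangle\ge\frac45r-2\kappa L^2=\frac65\kappa L^2$. On the other hand, $\|T(x)-q\|^2\le r^2+L^2\le2L^2$. Now apply (1). ∎

### B.2 Transporting a Gaussian

The next estimate is a finite-dimensional use of Ramer's change-of-variables formula [21].

**Lemma 5.** *Let $\gamma$ be Gaussian with covariance $\sigma^2I$ in dimension at most $d$. Let $T=\mathrm{id}+rw$, where $w$ is $\kappa$-Lipschitz, $\|w\|\le1$ and $0<\kappa r\le1/2$. Put $K=r^2\big(\frac1{2\sigma^2}+\kappa^2d\big)$. If $E,G$ are disjoint Borel sets with $T(E\cup G)\subset E$, then*
$$\gamma(G)\le\sqrt{K/2},\qquad\text{and}\qquad\gamma(G)\ge\tfrac12\ \Longrightarrow\ \gamma(E)\ge\tfrac14e^{-2K}.$$

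*Proof.* We may centre $\gamma$. The map $T$ is a bi-Lipschitz bijection, so a change of variables gives
$$\mathrm{KL}(T_\#\gamma\,\|\,\gamma)=\mathbb E\Big[\frac{r\langle z,w\rangle}{\sigma^2}+\frac{r^2\|w\|^2}{2\sigma^2}-\log\det(I+r\nabla w)\Big].$$
By Gaussian integration by parts, the first term has the same mean as $\operatorname{tr}(r\nabla w)$. For $\|M\|\le1/2$, the logarithmic series gives $|\operatorname{tr}M-\log\det(I+M)|\le d\|M\|^2$. So the divergence is at most $K$.

Now $T_\#\gamma(E)\ge\gamma(E)+\gamma(G)$, and Pinsker's inequality gives the first claim. The data-processing inequality gives $K\ge T_\#\gamma(E)\log(1/\gamma(E))-\log2$, and hence the second. ∎

### B.3 Putting it together

Let $N\ge1/\theta$ be a multiple of three. The task consists of alternating stripes:
$$x=(j\Delta,z),\qquad y=(-1)^j,\qquad j\sim\mathrm{Unif}\{1,\dots,N\},\qquad z\sim\gamma=N\big(0,\tfrac1{\kappa^2d}I_{d-1}\big),$$
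with $j$ and $z$ independent. Fix $f\in\mathcal B_\kappa$.

For an integer $\ell\ge1$ with $\kappa\ell\Delta\le1/10$, take $L=\ell\Delta$ in Lemma 4(b). The map $T$ preserves each stripe. On a stripe, Lemma 5 applies with $K=24\ell^4\theta^4$, with $E$ the set where $f>0$, and with $G$ the set of $L$-thin points where $f<0$. The same holds for $-f$.

*The exponential bound.* Let $\delta=\operatorname{err}(f)$. We may assume $\delta\le1/6$. Split the stripes into consecutive triples. In some triple, the three conditional errors sum to at most $3\delta$. By symmetry, suppose that its middle label is $-1$.

With probability at least $1/2$ over $z$, all three points are classified correctly. The middle point is then $\Delta$-thin and negative. On the middle stripe, with $\ell=1$, we thus have $\gamma(G)\ge1/2$ and $\gamma(E)\le3\delta$. Lemma 5 gives $\delta\ge\frac1{12}e^{-48\theta^4}$.

*The bound near one half.* Fix $z$ and consider the components of $\{t\in\mathbb R:f(t,z)\ne0\}$. A component containing $\ell$ of the points $\Delta,\dots,N\Delta$ classifies at most $(\ell+1)/2$ of them correctly.

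Let $\nu(x)$ be the number of these points in the component of $x$. Set $\nu(x)=\infty$ if $f(x)=0$, or if the component contains $\Delta$ or $N\Delta$. At most two components are of the latter kind, so counting components gives
$$1-\operatorname{err}(f)\le\frac12+\frac1N+\frac12\,\mathbb E\frac1{\nu(x)}.$$
If $\nu(x)\le\ell$, then $x$ is $\ell\Delta$-thin. Let $\ell_0=\lfloor1/(10\theta)\rfloor$. For $\ell\le\ell_0$, Lemma 5 applied to $f$ and to $-f$ gives $\mathbb P(\nu\le\ell)\le2\sqrt{12}\,\ell^2\theta^2\le7\ell^2\theta^2$. Therefore
$$\mathbb E\frac1\nu=\sum_{\ell\ge1}\frac{\mathbb P(\nu\le\ell)}{\ell(\ell+1)}\le7\theta^2\ell_0+\frac1{\ell_0+1}\le11\theta,$$
and $\operatorname{err}(f)\ge\frac12-7\theta$.

*The robust bound.* For each $z$, apply Proposition 2 to the segment of length $2\Delta$ spanned by a triple. No affine function classifies three alternating collinear points correctly. So at least one of them is a robust error at radius $2\kappa\Delta^2$. ∎

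## C Proof of Theorem 3

For a vector field $V$, write $\Gamma V=\langle x,V\rangle-\operatorname{div}V$. This is the adjoint of the gradient under the standard Gaussian measure. We use three standard inequalities, each valid when its right side is finite:

- $\mathbb E(\Gamma V)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2$ [22, Proposition 1.3.1];
- the Poincaré inequality $\operatorname{Var}G\le\mathbb E\|\nabla G\|^2$;
- its $L^1$ form $\mathbb E|G-\mathbb EG|\le\sqrt{\pi/2}\,\mathbb E\|\nabla G\|$ [23].

*Step 1: the relevant part of the normal is almost constant.* Let $n=\nabla f/\|\nabla f\|$, with $n=0$ at critical points. The fields $\nabla f/\sqrt{\|\nabla f\|^2+\epsilon}$ are bounded by one, have Jacobians of norm at most $\mathcal C_f$, and converge to $n$ as $\epsilon\downarrow0$. By weak compactness, $n$ lies in the Gaussian Sobolev space $W^{1,2}$, and $\|\nabla n\|\le\mathcal C_f$ almost everywhere.

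Let $n_t$ denote the first $k$ coordinates of $n$. Put $a=\mathbb En_t$ and $\psi=\|n_t-a\|$. Then
$$\mathbb E(\Gamma n)^2\le1+d\kappa^2,\qquad\mathbb E\psi^2\le k\kappa^2,\qquad\mathbb E\|\nabla\psi\|\le\kappa.\tag{8}$$

*Step 2: passing to the boundary.* Fix $\lambda>0$, and let $S=\tanh(\lambda f)$ and $w=\|\nabla S\|$. Then $\nabla S=wn$ and $\langle\nabla S,\psi n\rangle=\psi w\ge0$. Integration by parts and $|S|\le1$ give
$$\mathbb E[\psi w]\le\mathbb E|\Gamma(\psi n)|.$$
To justify this, insert smooth compactly supported cutoffs that increase to one and whose gradients tend uniformly to zero, and use monotone convergence. The same argument with $1$ in place of $\psi$ shows that $\mathbb Ew<\infty$. Since $\Gamma(\psi n)=\psi\,\Gamma n-\langle\nabla\psi,n\rangle$, (8) gives
$$\mathbb E\|\nabla_tS-wa\|=\mathbb E[\psi w]\le\sqrt k\,\kappa\sqrt{1+d\kappa^2}+\kappa=:\xi.\tag{9}$$

*Step 3: each slice is almost monotone in one direction.* Rotate $t$ so that $a$ is a non-negative multiple of the first coordinate vector. Fix $z$ with $\mathbb E_tw<\infty$, and set
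$$G(t)=S(t,z),\qquad\xi_z=\mathbb E_t\|\nabla G-wa\|,\qquad G_1(t_1)=\mathbb E[G\mid t_1].$$
The $L^1$ inequality in the variables $t_2,\dots,t_k$ gives $\mathbb E_t|G-G_1|\le\sqrt{\pi/2}\,\xi_z$. Since $w\ge0$, the negative part of $G_1'$ satisfies $\mathbb E(G_1')_-\le\xi_z$.

The function $M(t_1)=G_1(t_1)+\int_0^{t_1}(G_1')_-$ is non-decreasing. The standard normal distribution function and density satisfy $\Phi(-|u|)\le\sqrt{\pi/2}\,\varphi(u)$, so
$$\mathbb E|M-G_1|=\int(G_1')_-(u)\,\Phi(-|u|)\,du\le\sqrt{\pi/2}\,\xi_z .$$
Clip $M$ to $[-1,1]$, which cannot increase its distance to $G$. A non-decreasing function with values in $[-1,1]$ is an average of threshold classifiers and the constants $\pm1$. Its correlation with $y$ is therefore at most $1-2\operatorname{err}_{\rm lin}$. As $(t,y)$ is independent of $z$,
$$\mathbb E[yS\mid z]\le1-2\operatorname{err}_{\rm lin}+\sqrt{2\pi}\,\xi_z.$$

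Average over $z$ using (9), and let $\lambda\to\infty$. Since $\mathbb E[y\operatorname{sign}f]\ge1-2\operatorname{err}(f)$, we obtain $\operatorname{err}(f)\ge\operatorname{err}_{\rm lin}-\sqrt{\pi/2}\,\xi$. Finally, $\xi\le2\sqrt k(\kappa+\kappa^2\sqrt d)$ and $\sqrt{2\pi}<3$. ∎

## D Proofs for Section 4

### D.1 Low curvature guarantees some margin

*Proof of Proposition 1.* By conditioning, we may assume that $x$ is Gaussian. The bound is trivial if $\kappa h>1/8$. Otherwise let $T=\mathrm{id}+2hv$. If $x$ is within $h$ of $q\in\Sigma_f$, then
$$\langle n_q,T(x)-q\rangle\ge2h(1-\kappa h)-h\ge\tfrac34h>\tfrac\kappa2(3h)^2\ge\tfrac\kappa2\|T(x)-q\|^2,$$
so $f(T(x))>0$. By Lemma 4(a), we can apply Lemma 5 with $E=\{f>0\}$ and $G=\{f\le0,\ \operatorname{dist}(\cdot,\Sigma_f)\le h\}$. Doing the same for $-f$ and adding, the probability is at most $2h\sqrt{\sigma^{-2}+2\kappa^2d}$, which implies the stated bound.

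For the converse, rescale as in A.3, and take $f=e^sF$ with periodic top and zero signal. Fix $x$. For large $d$, with probability at least $0.99$, the event in Lemma 2(3) holds and $|u_0(x)|\le4/\sqrt m$. The unit-speed gradient flow of $\pm u_0$ then reaches a zero of $F$ within distance $8/\sqrt m<1/32$. Choose the phases by Fubini's theorem and undo the rescaling. ∎

### D.2 Low curvature also limits the margin

*Proof of Proposition 2.* If $f$ has no zero in $D$, use a constant. Otherwise pick $p\in D\cap\Sigma_f$ and use $x\mapsto\langle n_p,x-p\rangle$. Suppose that $x\in D$, $f(x)<0$ and $\langle n_p,x-p\rangle\ge0$. Then
$$\|x-p-n_p/\kappa\|\le\sqrt{M^2+\kappa^{-2}}<\kappa^{-1}+\kappa M^2/2.$$
So the positive ball at $p$ is at distance less than $\kappa M^2/2$ from $x$, and hence so is $\Sigma_f$. The other sign is symmetric. ∎

*Proof of Corollary 1.* Suppose first that the ratio tends to infinity. Let $y^*(t)$ be a Bayes classifier and let $\eta\in(0,1)$. Choose compact sets $K_\pm\subset\{y^*=\pm1\}$ of total Gaussian mass at least $1-\eta$. They are at distance at least some $\Delta>0$ that does not depend on $d$.

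Apply Theorem 1(a) to the law of $(x,y^*(t))$ conditioned on $t\in K_+\cup K_-$. For large $d$ we have $\kappa_d\Delta\le1/10$ and $r_d\le c\kappa_d\Delta^2$, and $\theta\to\infty$. The resulting model has robust error at most $\operatorname{err}_{\rm Bayes}+\eta+o(1)$ on the original task. No model has error below $\operatorname{err}_{\rm Bayes}$, and $\eta$ was arbitrary.

Now suppose that the ratio tends to zero. Since $r_d\to0$, non-constant affine functions show that the upper limit is at most $\operatorname{err}_{\rm lin}$. For the lower limit, every subsequence has a further subsequence along which $\kappa_dd^{1/4}\to0$ or $r_d/\kappa_d\to\infty$. In the first case, use Theorem 3. In the second, apply Proposition 2 for each $z$ to $\{\|t\|\le M/2\}\times\{z\}$, with $M=\sqrt{2r_d/\kappa_d}\to\infty$. This gives $\operatorname{err}_{r_d}(f)\ge\operatorname{err}_{\rm lin}-\mathbb P(\|t\|>M/2)$. ∎

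### D.3 Very stable gradients miss the relevant features

*Proof of Proposition 3.* Note that $\alpha\le1/2$. Define $n_t$ and $a$ as in Appendix C. By (8), $\mathbb E\|n_t\|\le\|a\|+\sqrt k\kappa$, so we may assume $a\ne0$. Put $a_z=n_t(0,z)$. Lemma 3(a) and (8) give $\mathbb E\|a_z-a\|\le2\sqrt k\kappa$. Thus $\|a_z\|\ge\|a\|/2$ except with probability $4\sqrt k\kappa/\|a\|$.

Fix such a $z$, and let $M^2=4k/\alpha$, so that $\mathbb P(\|t\|>M)\le\alpha/4$. Suppose $\|t\|,\|t'\|\le M$ and $f(t,z)>0>f(t',z)$. Then $\langle n_t,t-t'\rangle>0$ somewhere on the segment between these points, and hence $\langle a_z,t-t'\rangle>-2\kappa M^2$.

It follows that, on the ball $\|t\|\le M$, some affine classifier agrees with every non-zero prediction of $f(\cdot,z)$ outside a slab of width $2\kappa M^2/\|a_z\|$. This slab has Gaussian mass at most $2\kappa M^2/\|a\|$. Averaging over $z$,
$$\alpha\le\operatorname{err}_{\rm lin}-\operatorname{err}(f)\le\frac\alpha4+\frac{\kappa}{\|a\|}\Big(\frac{8k}\alpha+4\sqrt k\Big)\le\frac\alpha4+\frac{10k\kappa}{\alpha\|a\|}.$$
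So $\|a\|\le40k\kappa/(3\alpha^2)$. Adding $\sqrt k\kappa\le k\kappa/(4\alpha^2)$ completes the proof. ∎
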